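# Minimax density estimation when the log-density is smooth in mean square

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the minimax rate for estimating a positive density on the real line when the first $r$ derivatives of its logarithm have second moments bounded by a sufficiently large constant. Under a sub-Gaussian tail bound, and for every $r\ge3$, the rate is exactly $n^{-4/5}\log\log n$ in relative entropy and exactly $n^{-4/5}$ in squared Hellinger distance. Derivatives beyond the third therefore leave the rate unchanged. Matching bounds are also given for polynomial and exponential-type tails, and when the score has $2\kappa$ moments, $2\le\kappa\le r$. The power of $n$ depends on $\kappa$ and not on $r$. The lower bound persists at a single infinitely smooth density, along a subsequence and up to an arbitrarily slowly vanishing factor. Consequently, if the square integrability assumed by Marsh (2019) is taken with respect to the population, no estimator attains the rate $n^{-2r/(2r+1)}$ stated there.

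**Keywords** Minimax lower bound · Relative entropy · Hellinger distance · Series density estimator

**Mathematics Subject Classification** 62G07 · 62G20 · 62C20

## 1 Introduction

A basic question in density estimation is how much accuracy can be obtained from smoothness of the log-density. On $[0,1]$, $r$ square integrable derivatives give the rate $n^{-2r/(2r+1)}$ in relative entropy. This rate is attained by the exponential series estimator, see Barron and Sheu (1991), and is minimax, see Yang and Barron (1999). Marsh (2019) carries the estimator to the real line through a fitted, possibly misspecified, distribution function. He states that the same rate holds when the population and fitted log-densities have $r\ge2$ square integrable derivatives.

On the line the measure of integration matters, and Marsh (2019) does not specify it. The first two derivatives of a normal log-density are not square integrable for Lebesgue measure. We therefore integrate with respect to the population, which admits the normal, logistic and Student laws, and ask what any estimator can then achieve.

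The closest earlier results appear to be those of Kruijer et al. (2010), see also Shen et al. (2013). For smoothness $r$ and exponential-type tails they obtain the classical Hellinger rate up to logarithms. They assume, among other conditions, that the $j$th log-derivative has more than $2r/j$ moments. The effect of tails on minimax rates is studied, for other classes and losses, by Reynaud-Bouret et al. (2011) and Goldenshluger and Lepski (2014). Smoothness two is also known to be a threshold for the behaviour of Hölder densities near their zeros, see Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2017). None of these results gives the rate under second moments alone.

There are three findings. First, the minimax rate saturates. With a sub-Gaussian tail bound it is $n^{-4/5}\log\log n$ in relative entropy for all $r\ge3$, and the iterated logarithm disappears in squared Hellinger distance. Second, the missing ingredient is integrability of the score. If the score has $2\kappa$ moments, $2\le\kappa\le r$, the effective smoothness is $\kappa$. Within this scale the classical power of $n$ requires all $2r$ moments, and we determine every logarithmic factor. Third, the obstruction occurs at fixed densities, so it also limits pointwise $O_p$ statements such as Theorem 1 of Marsh (2019).

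Section 2 gives the minimax rates. Section 3 treats fixed densities and the series estimator, and Section 4 concludes. Proofs and a table of rates are in two appendices.

## 2 Optimal estimation of densities on the line

### 2.1 Theoretical results

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, which has distribution $G$ and density $g$. An estimator $\hat g$ is any probability density depending measurably on the sample. The losses are

$$D(g\|\hat g)=\int g\log\frac g{\hat g}\qquad\text{and}\qquad H^2(g,\hat g)=\int\big(\sqrt g-\sqrt{\hat g}\big)^2 .$$

Fix an integer $r\ge2$, real numbers $\kappa\in[2,r]$, $p>0$ and $M>0$, and a tail function, either $\Psi(y)=|y|^p$ or $\Psi(y)=\exp(|y|^p)$.

**Assumption 1** The density $g=e^\ell$ is positive on $\mathbb R$, the derivative $\ell^{(r-1)}$ exists and is locally absolutely continuous, and

- (i) $E|\ell^{(j)}(Y)|^2\le M$ for $j=1,\dots,r$;
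- (ii) $E\Psi(Y)\le M$;
- (iii) $E|\ell'(Y)|^{2\kappa}\le9M$.

Denote this class by $\mathcal G$. When $\kappa=2$, condition (iii) follows from (i), by Lemma 1 in Appendix A. That case therefore assumes only square integrability and a tail bound.

Let $q=2\lfloor\kappa/2\rfloor$ be the largest even integer not exceeding $\kappa$, and set

$$R_n=\begin{cases}(\log n)^{1/q},&\kappa<r,\\ 1,&\kappa=r.\end{cases}$$

Define $T_n>0$ and $W_n$ by

$$T_n\,\Psi(T_n)^{1+1/(2\kappa)}=nR_n,\qquad W_n=1/\Psi(T_n).\tag{1}$$

For $\Psi(y)=\exp(|y|^p)$ and $\Psi(y)=|y|^p$ this gives, respectively,

$$W_n\asymp\left(\frac{(\log n)^{1/p}}{nR_n}\right)^{2\kappa/(2\kappa+1)}\qquad\text{and}\qquad W_n=(nR_n)^{-1/\left(1+\frac1{2\kappa}+\frac1p\right)}.\tag{2}$$

The main result is proved in Appendix A.

**Theorem 1** *There is a constant $M_0=M_0(r,\kappa,\Psi)$ such that, for each $M\ge M_0$ and as $n\to\infty$,*

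$$\inf_{\hat g}\sup_{g\in\mathcal G}E\,D(g\|\hat g)\asymp W_n\log(eR_n),\qquad \inf_{\hat g}\sup_{g\in\mathcal G}E\,H^2(g,\hat g)\asymp W_n .$$

By (2), the power of $n$ does not involve $r$. For exponential-type tails, the rate equals $n^{-2r/(2r+1)}$ up to logarithms if and only if $\kappa=r$. The two losses have the same order when $\kappa=r$, and otherwise differ by the factor $\log\log n$.

**Corollary 1** *Impose only Assumption 1(i) and (ii), with $\Psi(y)=\exp(y^2)$ and $M$ sufficiently large. For $r=2$ both minimax risks have order $n^{-4/5}(\log n)^{2/5}$. For every $r\ge3$,*

$$\inf_{\hat g}\sup_gE\,D(g\|\hat g)\asymp n^{-4/5}\log\log n,\qquad \inf_{\hat g}\sup_gE\,H^2(g,\hat g)\asymp n^{-4/5}.$$

Further cases are listed in Table 1 of Appendix B.

### 2.2 The least favourable densities

The following informal account, for $\kappa=2<r$, explains the rates. A normal log-density has no third derivative term, which is the basis of the penalty of Silverman (1982). A row of narrow normal peaks therefore has large third and higher log-derivatives only in the valleys between the peaks. If the peaks have width $\sigma$ and spacing a large multiple of $\sigma\sqrt{\log n}$, the valleys carry so little probability that these derivatives are negligible in mean square.

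Only the first two derivatives then constrain the peaks, and they allow total mass of order $\sigma^4$. A region of length $T$ holds about $T/(\sigma\sqrt{\log n})$ peaks. Giving each a mass of order $1/n$ and imposing the tail bound leads to (1).

A fixed proportion of the peaks contain no observation. Each of these could occupy any of about $\sqrt{\log n}$ positions, so it costs order $n^{-1}\log\log n$ in relative entropy but only $n^{-1}$ in squared Hellinger distance.

The upper bound rests on a converse, Lemma 2. Apart from a few exceptions, the places where a log-density changes quickly at a given height must be as sparse as these peaks.

## 3 Lower bounds at a fixed density

### 3.1 Main results

In Theorem 1 the unfavourable density may change with $n$. Superposing the constructions for a sparse sequence of sample sizes, as in Devroye (1983) and Birgé (1986), removes that dependence.

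**Theorem 2** *Let $\kappa<r$ and $M\ge M_0$. For every sequence of estimators $\hat g_n$ and every positive sequence $\delta_n\to0$, there is a symmetric, infinitely differentiable $g\in\mathcal G$ such that:*

*(i) $E|\ell^{(j)}(Y)|^2<\infty$ for every $j\ge1$;*

*(ii)*

$$\limsup_{n\to\infty}\ \Pr\Big[D(g\|\hat g_n)\ge\delta_nW_n\log\log n\ \text{ and }\ H^2(g,\hat g_n)\ge\delta_nW_n\Big]=1 .$$

Marsh (2019) fits a distribution function $F(y;\beta)$ with pseudo-true parameter $\beta_*$, and estimates the density $u$ of $F(Y;\beta_*)$. Relative entropy is invariant under this transformation, which gives the following.

**Corollary 2** *Let the fitted model be $N(\beta,1)$, $|\beta|\le1$, and let $\hat u_n$ be any sequence of density estimators on $(0,1)$. There is a sub-Gaussian population that satisfies Assumption 1 of Marsh (2019) for every $r$, with square integrability taken with respect to $G$, for which $D(u\|\hat u_n)$ is not $O_p(n^{-4/5})$.*

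Under this reading, the bound $O_p(m/n+m^{-2r})$ in Theorem 1 of that paper fails for every $r\ge2$, as is seen by taking $m\asymp n^{1/(2r+1)}$. No change of basis, degree or estimator restores the resulting rate. The step that fails is the inference that $\log u$ has $r$ square integrable derivatives on $[0,1]$.

### 3.2 The series estimator with a Gaussian fit

One might instead require only the $r$th derivatives to be square integrable, with respect to Lebesgue measure. Theorems 1 and 2 do not address that class, but the stated rate for the series estimator fails there too. A Student population and a normal fit satisfy this version of the condition for every $r\ge3$.

**Proposition 1** *Let $Y\sim t_{(\nu)}$ with $\nu>2$, let $F$ be any normal distribution function, and let $u$ be the density of $F(Y)$. There is $c>0$ such that, for all $m\ge2$ and all densities $e^P$ on $[0,1]$ with $P$ a polynomial of degree at most $m$,*

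$$D(u\|e^P)\ge c\,(\log m)^{1-\nu/2}.$$

For the $t_{(4)}$ population used in the experiments of Marsh (2019), the error is thus at least of order $1/\log n$ for every $m\le n$.

## 4 Conclusions

Under the tail conditions considered here, mean square bounds on derivatives of a log-density beyond the second do not improve the power of $n$ in the minimax risk. Higher moments of the score do improve it, and Theorem 1 gives the exact rate for every order of moment from $4$ to $2r$. The estimators used for the upper bounds depend on $r$, $\kappa$ and $\Psi$, and are not designed for computation. Adaptive and practical versions are left open.

## A Appendix A: Proofs

Throughout, $n$ is sufficiently large and its subscript is dropped. Constants $c,C>0$ may depend on $r,\kappa,\Psi$ and, in the upper bounds, on $M$. Put $\sigma=W^{1/(2\kappa)}$ and $N=nW$. From (1) and (2),

$$N=\frac{T}{R\sigma}\to\infty,\qquad n^{-1}\le\sigma\le n^{-c},\qquad T\ge c(\log n)^{1/p}.\tag{3}$$

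Both tail functions satisfy $\Psi(zy)\ge z^p\Psi(y)$ for $y,z\ge1$. We use the pointwise divergence

$$\Delta(g,a)=g\log(g/a)-g+a\ \ge\ (\sqrt g-\sqrt a)^2 .$$

If $a$ is a density then $\int\Delta(g,a)=D(g\|a)$. For any positive integrable $a$, the inequality $\log x\le x-1$ gives $D\big(g\,\|\,a/\!\int a\big)\le\int\Delta(g,a)$.

The first lemma is a known inequality, compare Lions and Villani (1995). A proof is included for completeness.

**Lemma 1** *Under Assumption 1(i), $E|\ell'(Y)|^4\le9E|\ell''(Y)|^2$.*

*Proof* Let $\tau(x)$ be $x^3$ truncated to $[-A^3,A^3]$. The function $g\,\tau(\ell')$ and its derivative are integrable, so the derivative has integral zero. Hence

$$E\big[\ell'^4\,1(|\ell'|\le A)\big]\le E[\ell'\tau(\ell')]\le3E\big[\ell'^2|\ell''|\,1(|\ell'|\le A)\big].$$

Apply the Cauchy–Schwarz inequality and let $A\to\infty$. $\square$

### Proof of Theorem 1: upper bounds

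Fix $g\in\mathcal G$. A *cell* is a maximal half-open dyadic interval of length at most one on which the oscillation of $\ell$ is at most one. By continuity the cells form a locally finite partition of $\mathbb R$. Write $s_I$ for the length of a cell $I$, $w_I$ for its probability and $\rho_I$ for its distance from the origin.

If $s_I<1$, the oscillation on the dyadic parent of $I$ exceeds one. There is then an interval $J_I\supset I$, inside the closure of the parent, on which the oscillation equals one. Among cells of a given length, almost every point belongs to at most two of the $J_I$. Since $w_I/s_I$ is a value of $g$ on $I$,

$$|\ell-\log(w_I/s_I)|\le1\quad\text{on }I,\text{ and on }J_I\text{ when }s_I<1.\tag{4}$$

**Lemma 2** *(a) For every $s$, $\sum_{I:\,s_I=s}w_I\le Cs^{2\kappa}$.*

*(b) Suppose $\kappa<r$ and put $d=\lfloor\kappa\rfloor$. Let $w>0$, $L\ge2$ and $Ls\le1\le\rho$. The number of cells with $s_I=s$, $w\le w_I<2w$ and $\rho_I\le\rho$ is at most*

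$$C\frac{\rho}{Ls}+Ce^{CL^q}\,\frac{s^{2d+2}}w .$$

*Proof* (a) The case $s=1$ is trivial. For $s<1$, Hölder's inequality and (4) give

$$1\le\Big(\int_{J_I}|\ell'|\Big)^{2\kappa}\le(2s)^{2\kappa-1}\frac{es}{w_I}\int_{J_I}g|\ell'|^{2\kappa}.$$

Multiply by $w_I$, sum, and use Assumption 1(iii).

(b) Let $\mathcal I$ be the set of cells with $s_I=s$ and $w\le w_I<2w$. For $I\in\mathcal I$ with midpoint $y_I$, define $\phi(z)=\ell(y_I+sz)-\log(w/s)$ and

$$\mathcal E_I=\int_{-2L}^{2L}e^\phi|\phi^{(d+1)}|^2dz=\frac{s^{2d+2}}w\int_{|y-y_I|\le2Ls}g\,|\ell^{(d+1)}|^2dy .$$

Since $d+1\le r$, we have $\sum_{I\in\mathcal I}\mathcal E_I\le(4L+1)Ms^{2d+2}/w$. Call $I$ *regular* if $\mathcal E_I\le e^{-AL^q}$, where $A\ge2$ will depend only on $d$. The number of other cells is bounded by the second term in the statement.

Let $I$ be regular, and let $Q$ be the Taylor polynomial of $\phi$ at zero of degree $d$. If $|z|\le2L$ and $\phi\ge-b$ between $0$ and $z$, the integral form of the remainder gives

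$$|\phi(z)-Q(z)|\le|z|^{d+1/2}\,e^{(b-AL^q)/2}.\tag{5}$$

On $[-\frac12,\frac12]$ we have $|\phi|\le2$ by (4), and hence $|Q|\le3$. The coefficients of $Q$ are therefore bounded in terms of $d$ alone.

It follows that $Q\ge-C_1L^q$ on at least one of $[0,2L]$ and $[-2L,0]$, with $C_1=C_1(d)$. Indeed, if $d$ is even then $q=d$. If $d$ is odd then $q=d-1$, and we choose the side on which the term of degree $d$ is nonnegative. Say that $I$ *faces* the chosen side. By symmetry, suppose it faces right.

We claim that $|\phi-Q|<1/4$ on $[0,2L]$. Otherwise, at the first point of equality, (5) applies with $b=C_1L^q+1$ and yields

$$\tfrac14\le(2L)^{d+1/2}e^{(C_1L^q+1-AL^q)/2}.$$

We choose $A$ so large that this is false for all $L\ge2$.

Now let $I'\in\mathcal I$ have its midpoint at $z\in[2,L]$. In the $z$ coordinate, $J_{I'}\subset[0,2L]$. On that interval $|Q|\le3$ by (4), and $Q$ oscillates by at least $1/2$. A polynomial of degree at most $d$ has at most $d$ intervals of monotonicity, so $\int_{|Q|\le3}|Q'|\le6d$. As the $J_{I'}$ overlap at most twice, there are at most $24d$ such cells. Midpoints occur at integer $z$, so at most $24d+2$ cells of $\mathcal I$ have midpoints in $[y_I,y_I+Ls]$.

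In any interval of length $Ls$, apply this bound to the leftmost regular cell facing right and to the rightmost regular cell facing left. The interval then contains at most $48d+4$ midpoints of regular cells. Covering $[-\rho-1,\rho+1]$ by such intervals proves (b). $\square$

Define

$$\Lambda_I=1+|\log(s_I/\sigma)|+|\log(nw_I)|+\log(1+\rho_I/T).$$

**Lemma 3** *Uniformly over $\mathcal G$, $\ \sum_I\min(w_I,1/n)\,\Lambda_I\le CW$.*

*Proof* Group the cells by triples $(x,t,z)$. Here $x=s_I/\sigma$, $t$ is the integer power of two with $t\le nw_I<2t$, and $z$ is the least of $1,2,4,\dots$ with $\rho_I\le zT$. For one group let $V=W^{-1}\sum\min(w_I,1/n)$, and put

$$\alpha_1=\frac{x^{2\kappa}}{\max(1,t)},\qquad\alpha_2=\frac{z\min(1,t)}x,\qquad\alpha_3=z^{-p}.$$

Let $\alpha=\min(\alpha_1,\alpha_2,\alpha_3)\le1$ and $Z=\max(x,1/x,t,1/t,z)$. The successive inequalities

$$z\le\alpha^{-1/p},\quad x\le z/\alpha,\quad1/x\le\alpha^{-1/(2\kappa)},\quad t\le x^{2\kappa}/\alpha,\quad1/t\le z/(x\alpha)$$

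show that $\alpha\le Z^{-2\eta}$ for some $\eta=\eta(\kappa,p)>0$.

Lemma 2(a) gives $V\le C\alpha_1$. The group has at most $CzT/(x\sigma)$ cells, so $V\le CR\alpha_2$ by (3). If $z\ge2$, its total probability is at most $M/\Psi(zT/2)$, so $V\le C\alpha_3$. If $z=1$, then $\alpha=\min(\alpha_1,\alpha_2)$. In all cases $V\le CR\alpha$, and therefore

$$V\le CZ^{-\eta}\tag{6}$$

whenever $Z^\eta\ge R$.

Suppose instead that $Z^\eta<R$. Then $\kappa<r$, and $Z$ is at most a fixed power of $\log n$. Apply Lemma 2(b) with $\rho=zT$ and $L=\varepsilon R$, for a small fixed $\varepsilon>0$. Its conditions hold for large $n$, and it gives

$$V\le C\varepsilon^{-1}\alpha_2+Cn^{C\varepsilon^q}x^{2d+2}\sigma^{2(d+1-\kappa)}.$$

Since $d+1>\kappa$ and $\sigma\le n^{-c}$, the last term is at most a negative power of $n$ when $\varepsilon$ is small enough. As $\alpha_2\ge Z^{-2}$, we obtain $V\le C\alpha_2$. Thus $V\le C\alpha$, and (6) holds again.

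Finally, $\Lambda_I\le C(1+\log Z)$, and there are $O(h^3)$ groups with $Z\le2^h$, $h\ge1$. Summing (6) proves the lemma. $\square$

Call a cell *heavy* if $w_I\ge1/n$, and *light* otherwise. Lemma 3 states that

$$\sum_{\text{heavy}}\Lambda_I\le CN,\qquad\sum_{\text{light}}w_I\Lambda_I\le CW.\tag{7}$$

We next describe $g$ on each heavy cell, apart from the location of the cell. A *label* specifies a dyadic length $s$ and a bounded positive function on $[0,s)$.

**Lemma 4** *There is a probability distribution $\pi_0$ on a countable set of labels, not depending on $g$, with the following property. Each heavy cell $I$ has a label $\lambda_I$ of length $s_I$ whose function, translated to $I$ and denoted $a_I$, satisfies*

$$\sum_{\text{heavy}}\int_I\Delta(g,a_I)\le CW,\qquad\sum_{\text{heavy}}\log\frac1{\pi_0(\lambda_I)}\le CN .$$

*Proof* By Birman and Solomjak (1967), the functions on $[0,1]$ with $\|\phi\|_\infty\le1$ and $\|\phi^{(r)}\|_2\le1$ have a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-1/r}$, for $0<\epsilon\le1$.

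For integers $j\ge0$ and $k\ge1$, put $\delta=(k2^{-j})^{1/2}$ and consider

$$\{\phi:\ \|\phi\|_\infty\le2,\ \|\phi^{(r)}\|_2\le k^r\delta\}.\tag{8}$$

Split $\phi$ into its Taylor polynomial of degree $r-1$ and a remainder. By the quoted result, the remainders have a $\delta/2$-net of log-cardinality at most $Ck$. The polynomials are bounded by $2+k^r\delta$, so they have one of log-cardinality at most $C(1+j+\log k)$. Hence (8) has a uniform $\delta$-net $\mathcal F_{j,k}$ with $\log|\mathcal F_{j,k}|\le C(j+k)$. Truncate its members to $[-2,2]$, and set $\mathcal F_{j,0}=\{0\}$.

The labels are the quadruples $(s,j,k,\tilde\phi)$ with $\tilde\phi\in\mathcal F_{j,k}$. The associated function is $y\mapsto 2^j(ns)^{-1}\exp\tilde\phi(y/s)$. Geometric weights on $\log_2s$, $j$ and $k$, with uniform weights on each net, give a distribution satisfying

$$\log(1/\pi_0)\le C\big(1+|\log(s/\sigma)|+j+k\big).$$

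For a heavy cell $I=[y_0,y_0+s_I)$, choose $j$ with $2^j\le nw_I<2^{j+1}$, and put

$$\phi(z)=\ell(y_0+s_Iz)-\log\frac{2^j}{ns_I},\qquad E_I=\int_Ig|\ell^{(r)}|^2 .$$

By (4), $\|\phi\|_\infty\le2$ and $\|\phi^{(r)}\|_2^2\le e\,n\,s_I^{2r}E_I2^{-j}$. Note also that $\Delta(g,a)\le Cg\log^2(g/a)$ when $|\log(g/a)|\le4$.

If $\rho_I>T$, take $k_I=0$. These cells contribute a total error of at most $C\Pr[|Y|>T]\le CW$.

If $\rho_I\le T$, take $k_I=1+\lfloor(e\,n\,s_I^{2r}E_I)^{1/(2r+1)}\rfloor$. Then $\phi$ belongs to (8), and the nearest member of the net gives $\int_I\Delta(g,a_I)\le Cw_I\delta^2\le Ck_I/n$. These cells have total length at most $2T+2$, and $\sum E_I\le M$. Hölder's inequality and (7) yield

$$\sum k_I\le CN+CT(n/T)^{1/(2r+1)}\le CN+CT\sigma^{-(2\kappa+1)/(2r+1)}\le CN .$$

The middle step uses $T/n=R\sigma^{2\kappa+1}$. The last uses (3), together with $R=1$ when $\kappa=r$. Both assertions now follow from (7). $\square$

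*Relative entropy.* For any countable family of densities $f_\iota$ with prior probabilities $\pi_\iota$, there is an estimator satisfying

$$E\,D(g\|\hat g)\le\inf_\iota\Big\{D(g\|f_\iota)+\frac{\log(1/\pi_\iota)}{n+1}\Big\}.\tag{9}$$

It is the average of the Bayes predictive densities based on the first $0,1,\dots,n$ observations. The bound follows from convexity and the chain rule, see Barron (1987) and Yang and Barron (1999).

Let $\omega(y)=(2T)^{-1}(1+|y|/T)^{-2}$, which is a density. By (3),

$$-\log\big(Ns_I\,\omega(y)\big)\le\log R+C\Lambda_I\qquad(y\in I).\tag{10}$$

Define a prior as follows. Draw a Poisson number, with mean $N$, of independent labels from $\pi_0$. Place each independently on a dyadic interval $I$ of its length, chosen with probability $\int_I\omega$. Add the resulting functions to $W\omega$, and normalize.

The outcome $a=W\omega+\sum_{\text{heavy}}a_I1_I$ has probability at least

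$$e^{-N}\prod_{\text{heavy}}\Big(N\pi_0(\lambda_I)\int_I\omega\Big)\ge\exp\{-CN\log(eR)\},$$

by (7), (10) and Lemma 4. On a heavy cell, $\Delta(g,a)\le\Delta(g,a_I)+W\omega$. On a light cell $g\le e/(ns_I)$, so (10) gives

$$\Delta(g,a)\le g\log\frac{e}{Ns_I\omega}+W\omega\le g\,(\log R+C\Lambda_I)+W\omega .$$

Thus $\int\Delta(g,a)\le CW\log(eR)$, and (9) proves the upper bound for $D$.

*Hellinger distance.* We use the following selection result, see Birgé (2006) and Baraud and Birgé (2018). For any countable family of densities $f_\iota$ with probability weights $\pi_\iota$, there is an estimator based on $n'$ observations such that, for every $g$ and a universal $C$,

$$E\,H^2(g,\hat g)\le C\inf_\iota\Big\{H^2(g,f_\iota)+\frac{1+\log(1/\pi_\iota)}{n'}\Big\}.\tag{11}$$

The factor $\log R$ is avoided by using observations to name the cells, in the spirit of the compression schemes of Ashtiani et al. (2020).

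Call the first $\lfloor n/2\rfloor$ observations *markers*. Let $I_1<\dots<I_h$ be the heavy cells that contain a marker. Let $e_i$ be the number of markers between $I_{i-1}$ and $I_i$, or to the left of $I_1$ when $i=1$. Then $I_i$ is the dyadic interval of length $s_{I_i}$ containing the $(e_i+1)$th marker after $I_{i-1}$, counting from $-\infty$ when $i=1$. Given the markers, the code $(h;e_1,\lambda_{I_1},\dots,e_h,\lambda_{I_h})$ therefore determines $a=\sum_ia_{I_i}1_{I_i}$.

Give each code the weight $2^{-h-1}\prod_i2^{-e_i-1}\pi_0(\lambda_{I_i})$, and associate with it the density $a/\!\int a$. Use $\omega$ instead if $h=0$ or the code cannot be decoded.

Every marker counted by an $e_i$ lies in a light cell, so $E\sum e_i\le CN$ by (7). With Lemma 4, the expected negative log-weight of our code is at most $CN$. Moreover,

$$E\int(\sqrt g-\sqrt a)^2\le\sum_{\text{heavy}}\int_I\Delta(g,a_I)+\sum_{\text{light}}w_I+\sum_{\text{heavy}}w_Ie^{-\lfloor n/2\rfloor w_I}\le CW,$$

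because the last sum has at most $CN$ terms, each at most $C/n$. Passing from $a$ to its associated density multiplies the squared distance by at most four. Apply (11) to the remaining observations, conditionally on the markers, and take expectations. This gives $E\,H^2\le CW$. $\square$

### Proof of Theorem 1: lower bounds

Let $g_0(y)\propto\exp(-y^{2A})$, where now $A$ is an integer with $2A>p$. By (3), on $|y|\ge T/2$ the mass of $g_0$, its values and each of its derivatives are smaller than any fixed negative power of $n$.

Put $\chi(z)=\exp\{-\zeta(z)/(1-z^2)\}$ for $|z|<1$ and $\chi(z)=0$ otherwise. Here $\zeta\ge0$ is smooth, vanishes on $[-\frac12,\frac12]$ and equals one near $\pm1$. Every positive power of $\chi$ is smooth, so $|\chi^{(i)}|\le C_{i,\eta}\chi^{1-\eta}$ for all $i$ and $0<\eta<1$.

For $L\ge2$ define the density $b(z)=c_Le^{-z^q}\chi(z/L)$, where $c_L\asymp1$. Leibniz's rule gives $|b^{(i)}|\le C_{i,\eta}b^{1-\eta}$, uniformly in $L$. For $\gamma\ge1$ write $\Gamma_{i,\gamma}(f)=f\,|f^{(i)}/f|^\gamma$, taken as zero where $f=f^{(i)}=0$. Then

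$$\Gamma_{i,\gamma}(b)\le C_{i,\gamma}\,e^{-z^q/2}.\tag{12}$$

The function $\Gamma_{i,\gamma}$ is convex and positively homogeneous in $(f,f^{(i)})$, and hence subadditive. For a smooth positive $g=e^\ell$, Faà di Bruno's formula gives

$$g|\ell^{(j)}|^2\le C_j\sum_{i=1}^j\Gamma_{i,2j/i}(g),\qquad g|\ell'|^{2\kappa}=\Gamma_{1,2\kappa}(g).\tag{13}$$

A *layer* with parameters $(n,K)$ is constructed as follows. Let $L=KR$ and $B=\lfloor N/(8K)\rfloor$. By (3), $[T/2,T]$ contains $B$ disjoint open intervals of length $4L\sigma$, with centres $y_1,\dots,y_B$. The *slot* $S_i$ is the union of the $i$th interval and its reflection in the origin. For positions $\theta_i\in\{1,\dots,\lfloor L\rfloor\}$, set

$$\xi(y)=\frac1{16n\sigma}\sum_{i=1}^Bb\Big(\frac{|y|-y_i}\sigma-\theta_i\Big).$$

Each slot receives mass $1/(8n)$, so $\epsilon=\int\xi\le W/K$, whatever the positions.

Take a finite or infinite sequence of layers $\xi_k$, $k=0,1,\dots$, with parameters $(n_k,K_k)$, where $K_k=2^kK_0$. Define

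$$g=\Big(1-\sum_k\epsilon_k\Big)g_0+\sum_k\xi_k .\tag{14}$$

Here $K_0$ is a sufficiently large constant. Each $n_k$ is sufficiently large in terms of $k$ and the preceding sample sizes. In particular, the ranges $[T/2,T]$ of the layers are disjoint and tend to infinity, and $\sum\epsilon_k\le1/2$. Thus $g$ is a positive, symmetric, smooth density.

**Lemma 5** *(a) For some $M_0=M_0(r,\kappa,\Psi)$, every density (14) satisfies Assumption 1 with $M=M_0$. If $\kappa<r$, then also $E|\ell^{(j)}(Y)|^2<\infty$ for all $j$.*

*(b) Let all positions be independent and uniform. Consider one of the layers, with parameters $(n,K)$, and any estimator $\hat g$ based on $n$ observations. With probability at least $1-20/B$ over the positions and the sample,*

$$D(g\|\hat g)\ge cK^{-1}W\log(eR)\quad\text{and}\quad H^2(g,\hat g)\ge cK^{-1}W,$$

*where $c$ does not depend on the layer.*

*Proof* (a) The integrals of $\Psi g_0$ and of every $\Gamma_{i,\gamma}(g_0)$ are finite. For one layer, $\int\Psi\xi\le\epsilon\Psi(T)\le1/K$, and (12) gives

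$$\int\Gamma_{i,\gamma}(\xi)\le C_{i,\gamma}\,\epsilon\,\sigma^{-i\gamma}.\tag{15}$$

This is at most $C/K$ when $i\gamma\le2\kappa$. Summing over layers and using (13) proves conditions (ii) and (iii), and condition (i) for $j\le\kappa$. This completes the case $\kappa=r$.

Now let $\kappa<r$, so that $R^q=\log n$. Consider layer $k$ and an order $j$ with $\kappa<j\le r+k$. Its *inner region* is the set where the argument of one of its terms $b(\cdot)$ lies in $[-L/2,L/2]$. By (12), the integral of $\Gamma_{i,2j/i}(\xi_k)$ outside this region is at most

$$C_j\,\epsilon\,\sigma^{-2j}\int_{|z|>L/2}e^{-z^q/2}dz\le C_j\,\epsilon\,n^{2j-(K/2)^q/4}\le C_j\,\epsilon .$$

The last step holds once $K_0$ is so large that $(K_k/2)^q\ge8(r+k)$ for all $k$.

On each component of the inner region, $\log\xi_k$ is a polynomial of degree $q<j$. Therefore

$$\ell^{(j)}=\big[\log(1+c'g_0/\xi_k)\big]^{(j)},\qquad c'=1-\textstyle\sum_l\epsilon_l .$$

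There $1/\xi_k$ and its first $j$ derivatives are bounded by a power of $n$ depending only on $K$ and $j$. The function $g_0$ and its derivatives are smaller than any such reciprocal power. Hence $|\ell^{(j)}|\le1$ on the inner region when $n_k$ is large enough.

Use this bound on the inner regions, and (13) with subadditivity elsewhere. For $j\le r$ this bounds $E|\ell^{(j)}|^2$ by a constant. For $j>r$ it handles all but finitely many layers, and (15) gives a finite bound for those.

(b) Condition on the positions in the other layers. Each slot has $G(S_i)\le1/(4n)$, so the number of observations in the slots is binomial with mean at most $B/4$. By Chebyshev's inequality, at least $B/2$ slots are empty with probability at least $1-4/B$.

The likelihood does not depend on the positions in empty slots. Given the sample, those positions are therefore still independent and uniform.

Let $\hat G$ be the distribution with density $\hat g$. The sets

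$$U_{i,\theta}=\big\{y:\ \big||y|-y_i-\theta\sigma\big|<\sigma/2\big\},\qquad\theta=1,\dots,\lfloor L\rfloor,$$

are disjoint subsets of $S_i$. Writing $U_i=U_{i,\theta_i}$, we have $G(U_i)\ge c_0/n$ with $c_0=c_0(q)>0$.

Call slot $i$ *missed* if $\hat G(U_i)\le2\hat G(S_i)/\lfloor L\rfloor$. For a given sample, at least half of the positions have this property. A second use of Chebyshev's inequality shows that at least $B/8$ slots are missed, with overall probability at least $1-20/B$.

On a missed slot use the inequality $\Delta(g,\hat g)\ge g\varphi-\hat g(e^\varphi-1)$, with $e^\varphi=\frac12+\frac14\lfloor L\rfloor1_{U_i}$. The integral of $\hat g(e^\varphi-1)$ over $S_i$ is nonpositive. Hence, for $K_0$ large,

$$\int_{S_i}\Delta(g,\hat g)\ge\frac{c_0}n\log\frac{\lfloor L\rfloor}2-\frac{\log2}{4n}\ge\frac{c_0}{2n}\log(eR).$$

For the Hellinger loss, a missed slot satisfies either $\hat G(S_i)\ge1/n$ or $\hat G(U_i)\le2/(n\lfloor L\rfloor)\le c_0/(4n)$. For every set $U$,

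$$\int_U(\sqrt g-\sqrt{\hat g})^2\ge\Big(\sqrt{G(U)}-\sqrt{\hat G(U)}\Big)^2 .$$

Taking $U=S_i$ in the first case and $U=U_i$ in the second gives a contribution of at least $c/n$. Sum over the missed slots, using $B/n\ge cW/K$. $\square$

The lower bounds in Theorem 1 follow from Lemma 5 with the single layer $(n,K_0)$, since the maximum risk is at least the average risk over positions. Corollary 1 follows from Theorem 1, Lemma 1 and (2). $\square$

### Proof of Theorem 2

Use infinitely many layers in (14). Since $\log(eR_n)\asymp\log\log n$ and $\delta_n\to0$, we may take $n_k$ so large that the bounds in Lemma 5(b) imply the event in part (ii) at $n=n_k$. We may also arrange that layer $k$ has at least $2^k$ slots.

Let $\varpi_k$ be the probability, given all positions, that this event fails at $n_k$. Then $E\sum_k\varpi_k\le20\sum_k2^{-k}<\infty$. Some choice of positions therefore has $\varpi_k\to0$, which proves (ii). Membership of $\mathcal G$ and part (i) follow from Lemma 5(a). $\square$

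### Proof of Corollary 2

Let $\Phi$ be the standard normal distribution function. Apply Theorem 2 to $\hat g_n(y)=\Phi'(y)\,\hat u_n(\Phi(y))$, with $r=3$, $\kappa=2$, $\Psi(y)=\exp(y^2)$ and $\delta_n=(\log\log n)^{-1/2}$.

The resulting $g$ is symmetric, so $\beta_*=0$ is the unique pseudo-true value. It has finite variance and is bounded, because $\int|g'|\le\sqrt M$. Hence $E|\log g(Y)|<\infty$. The normal location model satisfies the continuity, domination and differentiability requirements of Marsh (2019). All derivatives of both log-densities are square integrable under $G$.

Finally, $D(u\|\hat u_n)=D(g\|\hat g_n)$. Along a subsequence this is at least $cn^{-4/5}(\log\log n)^{1/2}$ with probability tending to one. $\square$

### Proof of Proposition 1

We have $u(F(y))=g(y)/F'(y)$. Thus $u$ is bounded away from zero, $\log u(F(y))\asymp y^2$ for large $|y|$, and $\int u|\log u|<\infty$.

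We may assume $D(u\|e^P)\le1$. Since $\int u\,(P-\log u)_+\le\int e^P=1$, it follows that $\int u|\log u-P|\le3$, and so $\int_0^1|P|\le C$. The Nikolskii and Markov inequalities,

$$\|P\|_\infty\le Cm^2\|P\|_1,\qquad\|P'\|_\infty\le2m^2\|P\|_\infty,$$

give $\|P'\|_\infty\le Cm^4$. Integrating $e^P$ near its maximum then shows that $e^P\le Cm^4$.

Wherever $\log u\ge2\log(Cm^4)+2$, we therefore have $\Delta(u,e^P)\ge\frac12u\log u$. Consequently

$$D(u\|e^P)\ge c\int_{|y|>C\sqrt{\log m}}y^2g(y)\,dy\ge c(\log m)^{1-\nu/2}.\qquad\square$$

## B Appendix B: Tables

**Table 1** Orders of the minimax risks given by Theorem 1, for $M\ge M_0$

| $\Psi(y)$ | $\kappa$ | $r$ | Squared Hellinger distance | Relative entropy |
|---|---|---|---|---|
| $e^{y^2}$ | 2 | $2$ | $n^{-4/5}(\log n)^{2/5}$ | $n^{-4/5}(\log n)^{2/5}$ |
| $e^{y^2}$ | 2 | $\ge3$ | $n^{-4/5}$ | $n^{-4/5}\log\log n$ |
| $e^{y^2}$ | 3 | $3$ | $n^{-6/7}(\log n)^{3/7}$ | $n^{-6/7}(\log n)^{3/7}$ |
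| $e^{y^2}$ | 3 | $\ge4$ | $n^{-6/7}$ | $n^{-6/7}\log\log n$ |
| $e^{y^2}$ | 4 | $\ge5$ | $n^{-8/9}(\log n)^{2/9}$ | $n^{-8/9}(\log n)^{2/9}\log\log n$ |
| $y^2$ | 2 | $2$ | $n^{-4/7}$ | $n^{-4/7}$ |
| $y^2$ | 2 | $\ge3$ | $n^{-4/7}(\log n)^{-2/7}$ | $n^{-4/7}(\log n)^{-2/7}\log\log n$ |
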